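# Generic Primal and Dual Closedness for Farkas Type Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas type lemmas for a convex system $x\in C$, $Ax\in b+D$ with objective $f$ are characterized by the closedness of a primal or of a dual set. This paper determines how often these criteria hold. Fix arbitrary closed convex data $f,C,D$ in separable Hilbert spaces. We prove that, for a generic operator $A$, either the dual set is closed for every right-hand side, or the primal set is closed for every linear perturbation of $f$. Hence a generic operator has no duality gap for any right-hand side and any linear perturbation, although no qualification condition is assumed. For cones, the Farkas lemma holds on a dense open set of operators. In arbitrary Banach spaces we show that, outside a meagre set of operators keeping a given point feasible, the dual criterion is equivalent to one of two classical regularity conditions. We also obtain a Fredholm alternative for compact perturbations, and we characterize the systems in finitely many variables whose closedness survives all small perturbations.

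## 1 Introduction

Consider first the homogeneous case. Let $A:X\to Y$ be a bounded operator between Banach spaces, with adjoint $A^\#$, and let $Q\subset Y$ be a closed convex cone with positive dual cone $Q^+$. The statements

(i) $Ax\in Q\Longrightarrow\langle a',x\rangle\ge0$

and

(ii) $a'\in A^\#(Q^+)$

are equivalent for all $a'\in X'$ exactly when $A^\#(Q^+)$ is $w^*$-closed [4]. There are two classical reasons for this closedness: $A(X)-Q=Y$, and $A^\#(Q^+)=X'$. Closedness criteria are meant to go beyond them, above all for cones with empty interior such as $L^2_+$. How often do the criteria hold, and how much more often than the classical conditions?

Between separable Hilbert spaces, we show that one of the two classical conditions holds on a dense open set of operators, whatever $Q$ is. Between arbitrary Banach spaces, the operators that satisfy the criterion but neither classical condition form a meagre set.

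More formally, let $X,Y$ be real Banach spaces, and let $C\subset X$ and $D\subset Y$ be nonempty closed convex sets. Let $f$ belong to the class $\Gamma(X)$ of proper lower semicontinuous convex functions, with $C\cap\operatorname{dom}f\ne\emptyset$. We write $\delta_C$, $\sigma_C$ and $\beta(C)=\operatorname{dom}\sigma_C$ for the indicator, the support function and the barrier cone, and we put $h=f+\delta_C$. For $A\in L(X,Y)$, $b\in Y$ and $(x',r)\in X'\times\mathbb R$, consider

$(\mathcal A)\quad x\in C,\ Ax\in b+D\ \Longrightarrow\ f(x)\ge\langle x',x\rangle+r$,

$(\mathcal B)\quad \exists\lambda\in\beta(D)$ such that $f(x)+\langle\lambda,Ax-b\rangle-\sigma_D(\lambda)\ge\langle x',x\rangle+r$ for all $x\in C$.

Always $(\mathcal B)\Rightarrow(\mathcal A)$. The *stable Farkas lemma holds at* $(A,b)$ if $(\mathcal A)\Rightarrow(\mathcal B)$ for all $(x',r)$.

Dinh, Goberna and Volle [5], continuing [3, 8, 9], characterize this implication by closedness properties of two sets. In our notation, these are the primal and dual sets
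$$\mathcal F(A,x')=\{(Ax-d,s):x\in\operatorname{dom}h,\ d\in D,\ s\ge h(x)-\langle x',x\rangle\},$$
$$K(A,b)=\operatorname{epi}h^*+\{(A^\#\lambda,\sigma_D(\lambda)+\langle\lambda,b\rangle):\lambda\in\beta(D)\}.$$
Statement $(\mathcal B)$ reads $(x',-r)\in K(A,b)$, while $(\mathcal A)$ defines a $w^*$-closed set of pairs $(x',-r)$. So the stable Farkas lemma implies that $K(A,b)$ is $w^*$-closed. The converse holds when $\operatorname{dom}h$ contains a feasible point [5, Section 3]. The projections of the two sets onto $Y$ and $X'$ are
$$U(A)=A(\operatorname{dom}h)-D,\qquad V(A)=\operatorname{dom}h^*+A^\#(\beta(D)).$$

Our main result, Theorem 7, says that between separable Hilbert spaces a generic operator satisfies
$$U(A)=Y\quad\text{or}\quad V(A)=X'.$$
Here *generic* means outside a meagre set for the operator norm. The first equality closes all the dual sets, and the second closes all the primal sets.

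The closest earlier results are finite-dimensional. Borwein and Moors [1, 2] proved that the image of a closed convex cone is closed for a dense open set of matrices, with $\sigma$-porous complement. S. T. Dinh and Pham [6] extended this to closed convex sets. Generic properties of finite-dimensional conic programs are studied in [18]. In infinite dimensions, the recent papers [11] and [19] give exact Farkas type statements for a fixed operator. To our knowledge, no genericity theorem was known for arbitrary convex data between infinite-dimensional spaces.

Our results have two linear prototypes. One is the density of the one-sided invertible operators on a Hilbert space [7, Problem 140]. The other is Gol'dman's theorem [23] that only semi-Fredholm operators keep a closed range under all small perturbations. The first rests on the polar decomposition, which is not available for convex systems. We use rank-one perturbations, a device taken from the theory of the distance to ill-posedness [13, 20], together with a gliding hump argument.

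Section 2 collects classical facts, and Section 3 constructs the perturbations. Section 4 proves the generic alternative (Theorem 7) and shows that it is sharp. Section 5 treats arbitrary Banach spaces (Theorems 12 and 14). Section 6 studies closedness on a whole open set of data (Theorem 16). Section 7 gives applications.

## 2 Primal and dual regularity

We write $B$ for the closed unit ball of the space at hand, and $\varphi\otimes v$ for the operator $x\mapsto\varphi(x)v$. It is convenient to work with an arbitrary $\Phi\in\Gamma(X\times Y)$. For $T\in L(X,Y)$ put
$$\Phi_T(x,y)=\Phi(x,y-Tx),$$
so that $(\Phi_T)_S=\Phi_{T+S}$. For $x'\in X'$ and $k>0$ define
$$v_{x'}(y)=\inf_x\{\Phi(x,y)-\langle x',x\rangle\},$$
$$R_k(\Phi)=\{y:\exists x,\ \|x\|\le k,\ \Phi(x,y)\le k\},\qquad U(\Phi)=\bigcup_kR_k(\Phi),$$
$$W_k(\Phi)=\{x':v_{x'}(y)\ge-k(1+\|y\|)\ \ \forall y\},\qquad V(\Phi)=\bigcup_kW_k(\Phi).$$
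These sets are convex and increase with $k$, and $W_k(\Phi)$ is closed. By the sandwich theorem, $x'\in V(\Phi)$ if and only if $v_{x'}$ has a continuous affine minorant.

Our system corresponds to $\Phi=F_A$, where $F(x,y)=h(x)+\delta_D(-y)$. In this case $(\mathcal A)$ reads $v_{x'}(b)\ge r$, and $(\mathcal B)$ says that $v_{x'}$ has a continuous affine minorant with value $r$ at $b$. Moreover, $U(F_A)=U(A)$ and $V(F_A)=V(A)$.

We shall use Robinson's lemma [21]. Let $Z$ be a Banach space, and let $R$ be the projection onto $Y$ of a closed convex subset of $Z\times Y$ whose projection onto $Z$ is bounded. Then $\operatorname{int}\overline R=\operatorname{int}R$. The sets $R_k(\Phi)$ are of this form.

**Lemma 1.**

(a) *If $R$ is as above and $b+\rho B\subset\overline{R+sB}$ with $0\le s<\rho$, then $b\in\operatorname{int}R$.*

(b) *A point $b$ lies in the algebraic interior of $U(\Phi)$ if and only if $b\in\operatorname{int}R_k(\Phi)$ for some $k$. The same holds for $V(\Phi)$ and the sets $W_k(\Phi)$. Thus $x'\in\operatorname{int}V(\Phi)$ if and only if there are $\varepsilon,M>0$ with*
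$$\varepsilon\|x\|+\langle x',x\rangle\le\Phi(x,y)+M(1+\|y\|)\quad\forall(x,y).\tag{1}$$

(c) *The sets $U(\Phi)\setminus\operatorname{int}U(\Phi)$ and $V(\Phi)\setminus\operatorname{int}V(\Phi)$ are meagre.*

(d) *The sets $\{(T,b):b\in\operatorname{int}U(\Phi_T)\}$ and $\{(T,x'):x'\in\operatorname{int}V(\Phi_T)\}$ are open.*

**Proof.** (a) Separation gives $b+(\rho-s)B\subset\overline R$. Apply Robinson's lemma.

(b) Let $b$ be in the algebraic interior. By Baire's theorem, some $\overline{R_k}$ has an interior point $b+w$. Also $b-tw\in R_l$ for some $t>0$ and $l\ge k$. By convexity, $b\in\operatorname{int}\overline{R_l}=\operatorname{int}R_l$. The converse is clear, and the argument for $W_k$ is the same.

(c) These sets are covered by the boundaries of the closed sets $\overline{R_k}$ and $W_k$, $k\in\mathbb N$, respectively.

(d) For the first set, use (a), (b) and the inclusion $R_k(\Phi)\subset R_k(\Phi_T)+k\|T\|B$. For the second, note that (1) survives small changes of $x'$ and $T$, with a smaller $\varepsilon$. $\square$

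**Lemma 2.**

(a) *If $b\in\operatorname{int}U(\Phi)$, then for every $x'$ either $v_{x'}(b)=-\infty$ or $v_{x'}$ is subdifferentiable at $b$. In particular, the stable Farkas lemma holds at $(A,b)$ when $b\in\operatorname{int}U(A)$.*

(b) *If $X$ is reflexive and $x'\in\operatorname{int}V(\Phi)$, then $v_{x'}\in\Gamma(Y)$ and the infimum defining it is attained. In particular, $\mathcal F(A,x')$ is closed when $x'\in\operatorname{int}V(A)$.*

**Proof.** (a) By Lemma 1(b), the convex function $v_{x'}$ is bounded above near $b$.

(b) By (1), $v_{x'}$ is proper. Suppose $y_n\to y$ and $\Phi(x_n,y_n)-\langle x',x_n\rangle\le s_n\to s$. By (1), the sequence $(x_n)$ is bounded, and any weak cluster point $x$ satisfies $\Phi(x,y)-\langle x',x\rangle\le s$. $\square$

## 3 Perturbations of the operator

We call $\Phi$ *coercive* if $0\in\operatorname{int}V(\Phi)$.

**Definition.** The function $\Phi$ is *finitely coercive* if there are $\varepsilon,M>0$ and $\varphi_1,\dots,\varphi_m\in X'$ with
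$$\varepsilon\|x\|\le\Phi(x,y)+M\Big(1+\|y\|+\sum_{i=1}^m|\varphi_i(x)|\Big)\quad\forall(x,y).\tag{2}$$
It is *finitely surjective* if $U(\Phi)+E$ has an interior point for some finite-dimensional subspace $E\subset Y$. It is *semi-Fredholm* if it has at least one of these two properties.

For the indicator of the graph of an operator, these are the upper and lower semi-Fredholm properties. Finite surjectivity is a form of the finite codimensionality condition of optimal control [14, 16]. Finite coercivity is akin to the finite well-positionedness of [17].

Translating $\Phi$ and adding a constant does not affect these properties. For every $T$, it translates $U(\Phi_T)$ and leaves $V(\Phi_T)$ unchanged. We use this to arrange $\Phi(0,0)\le0$.

**Lemma 3.** *Let $\Phi$ be finitely coercive and let $x'\in X'$. There are finite-rank operators $T$ of arbitrarily small norm such that $U(\Phi_T)=Y$ or $x'\in\operatorname{int}V(\Phi_T)$.*

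**Proof.** The function $\Phi-\langle x',\cdot\rangle$ is also finitely coercive, so we may take $x'=0$. We argue by induction on $m$ in (2), for all $Y$ and $\Phi$ at once. For $m=0$ take $T=0$.

*One functional.* Let $m=1$, $\varphi=\varphi_1$, $\Phi(0,0)\le0$ and $\delta>0$. For $s=\pm1$, let $S_s$ be the set of $v\in Y$ for which there is a sequence $(x_n,y_n)$ such that, with $t_n=\varphi(x_n)$,
$$st_n\to+\infty,\qquad y_n/t_n\to-v,\qquad\Phi(x_n,y_n)\le|t_n|.\tag{3}$$

Suppose first that some $v$ with $\|v\|<\delta$ lies outside $S_1\cup S_{-1}$. Put $T=\varphi\otimes v$ and $L=M(1+\|v\|)$. By (2),
$$\varepsilon\|x\|\le\Phi(x,y)+M(1+\|y+Tx\|)+L|\varphi(x)|.\tag{4}$$
We claim that, for some $N$,
$$|\varphi(x)|\le\Phi(x,y)+N(1+\|y+Tx\|)\quad\forall(x,y).\tag{5}$$
Otherwise there are $(x_n,y_n)$ with
$$\Phi(x_n,y_n)+n(1+\|y_n+t_nv\|)<|t_n|,\qquad t_n=\varphi(x_n).$$
Together with (4), this gives
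$$(n-M)(1+\|y_n+t_nv\|)\le(1+L)|t_n|.$$
Hence $|t_n|\to\infty$ and $y_n/t_n\to-v$. A subsequence satisfies (3), contrary to the choice of $v$.

Now insert (5) into (4) and divide by $1+L$. Since $\Phi(x,y)=\Phi_T(x,y+Tx)$, the result says that $\Phi_T$ is coercive.

Suppose next that $S_1\cup S_{-1}$ covers the open ball of radius $\delta$. Then some $S_s$ is dense in a ball $v+\rho B$ contained in it. Put $T=\varphi\otimes v$ and fix $\tau\ge1$. Take $v_1\in S_s\cap(v+\rho B)$, with a sequence as in (3), and let $\theta_n=\tau/|t_n|$. For large $n$ we have $\theta_n\le1$, so convexity and (2) give
$$\Phi(\theta_nx_n,\theta_ny_n)\le\tau,\qquad\varepsilon\|\theta_nx_n\|\le\tau+M(1+\tau(\delta+2)).$$
Moreover, $\theta_n(y_n+Tx_n)\to s\tau(v-v_1)$. Therefore $\tau\rho B\subset\overline{R_k(\Phi_T)}$ for some $k$ depending on $\tau$. Since $\tau$ is arbitrary, Lemma 1(a) yields $U(\Phi_T)=Y$.

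*Induction step.* Give $Y\times\mathbb R^{m-1}$ the sum norm. Define $\Psi(x,(y,z))=\Phi(x,y)$ if $z_i=\varphi_i(x)$ for all $i<m$, and $\Psi=+\infty$ otherwise. Then $\Psi$ satisfies (2) with the single functional $\varphi_m$. So there is an arbitrarily small $\widetilde T=\varphi_m\otimes(v,a)$ such that $U(\Psi_{\widetilde T})$ is the whole space or $\Psi_{\widetilde T}$ is coercive.

Put $T=\varphi_m\otimes v$. In the first case $U(\Phi_T)=Y$. In the second, $\Phi_T$ satisfies (2) with the $m-1$ functionals $\varphi_i+a_i\varphi_m$, and the induction hypothesis applies. $\square$

Call the pair $(X,Y)$ *admissible* if $Y$ is separable and one of the following holds:

- $\dim X<\infty$;
- $X$ is isomorphic to $\ell_p$ $(1\le p<\infty)$ or to $c_0$, and $Y$ is isomorphic to a quotient of $X$.

Every pair of separable Hilbert spaces is admissible. So is $(\ell_1,Y)$ for every separable $Y$.

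**Lemma 4.** *Suppose that $\Phi$ is not finitely coercive and that $\Phi(0,0)\le0$. Let $b\in Y$. There are operators $T$ of arbitrarily small norm with $b\in\operatorname{int}U(\Phi_T)$ in each of the following cases:*

(a) *$(X,Y)$ is admissible;*

(b) *$\Phi$ is finitely surjective. In this case $T$ can be taken of finite rank.*

**Proof.** Since $\Phi$ has a continuous affine minorant, its positive part satisfies
$$\Phi^+(x,y)\le\Phi(x,y)+M_0(1+\|y\|+|\varphi_0(x)|)$$
for some $M_0$ and $\varphi_0\in X'$. Hence the failure of (2) gives, for every $\eta>0$ and every finite family $(\varphi_i)$, a point $(x,y)$ with
$$\Phi^+(x,y)+1+\|y\|+\sum_i|\varphi_i(x)|\le\eta\|x\|.$$
By convexity, the pair $(u,w)=(x,y)/\|x\|$ satisfies
$$\|u\|=1,\quad\|w\|\le\eta,\quad|\varphi_i(u)|\le\eta,\quad\Phi(tu,tw)\le\eta t\ \ \text{for }0\le t\le1/\eta.\tag{6}$$
In particular $\dim X=\infty$.

Suppose that $(u_n,w_n)$, $n\ge1$, satisfy (6) with $\eta_n=2^{-n}\eta$ in place of $\eta$. Let $k\eta\le1$, and let $(t_n)$ be finitely supported with $0\le t_n\le k$. Writing $t_n=2^{-n}(2^nt_n)$ and using convexity, we obtain
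$$\Phi\Big(\sum t_nu_n,\sum t_nw_n\Big)\le1,\qquad\Big\|\sum t_nw_n\Big\|\le k\eta.\tag{7}$$

(a) We may assume that $X=\ell_p$ or $X=c_0$. Choose a bounded operator $\pi:X\to Y$ with $\pi(B)\supset B$. Given $\delta>0$, put $k=(\|b\|+2)/\delta$ and choose $\eta$ with $k\eta(1+2\delta\|\pi\|)\le1$.

Apply (6) repeatedly to initial segments of the coordinate functionals. This gives pairs $(u_n,w_n)$ as above and disjointly supported unit vectors $z_n$ with $\|u_n-z_n\|\le\eta_n$. Let $z_n'$ be a norm-one functional with the same support as $z_n$ and with $\langle z_n',z_n\rangle=1$. Define
$$Sx=\big(\langle z'_{2j-1}-z'_{2j},x\rangle\big)_{j\ge1},\qquad T=\delta\pi S.$$
Then $S:X\to X$ has norm at most $2$, so $\|T\|\le2\delta\|\pi\|$.

Let $a\in X$ be finitely supported with $\|a\|\le k$. Put $t_{2j-1}=a_j^+$ and $t_{2j}=a_j^-$. The vector $\sum t_nz_n$ has norm $\|a\|$, and $S$ maps it to $a$. By (7), the vectors $x=\sum t_nu_n$ and $w=\sum t_nw_n$ satisfy
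$$\|x\|\le k+1,\qquad\Phi_T(x,w+Tx)\le1,\qquad\|w+Tx-\delta\pi a\|\le k\eta(1+\|T\|)\le1.$$
Such vectors $a$ are dense in $kB$. Hence $(\|b\|+2)B\subset\overline{R_{k+1}(\Phi_T)+B}$, and Lemma 1(a) applies.

(b) Enlarge $E$ so that $b\in E$ and $0\in\operatorname{int}(U(\Phi)+E)$. Lemma 1(b), applied to the function $((x,e),y)\mapsto\Phi(x,y-e)$ on $(X\times E)\times Y$, gives $\rho,l>0$ with
$$\rho B\subset R_l(\Phi)+lB_E.\tag{8}$$
Let $e_1,\dots,e_N$ consist of a basis of $E$ and the negatives of its elements. Choose successively pairs $(u_n,w_n)$ as above and functionals $\varphi_n$, for $n\le N$, with
$$\|\varphi_n\|=\varphi_n(u_n)=1,\qquad|\varphi_i(u_n)|\le\eta_n\ \ (i<n).$$
The matrix $(\varphi_i(u_n))$ has entries bounded by $1$. It is within $\eta$, entrywise, of a triangular matrix with unit diagonal. So, for small $\eta$, there are functionals $u_n'$ biorthogonal to the $u_n$, with norms bounded by a constant depending only on $N$.

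Put $T=\delta\sum u_n'\otimes e_n$. Fix first $\delta$, so that $\|T\|\le1$ and $\|T\|$ is as small as desired. Next fix $k$ such that
$$\Big\{\delta\sum t_ne_n:0\le t_n\le k\Big\}\supset(2\|b\|+2l)B_E.$$
Finally take $\eta$ small, with $k\eta\le\min\{1,\rho/2\}$. By (7),
$$(2\|b\|+2l)B_E\subset R_{Nk+1}(\Phi_T)+\tfrac\rho2B.$$
Since $T(X)\subset E$, (8) gives $\rho B\subset R_l(\Phi_T)+2lB_E$. Combining these inclusions, with $k'=\max\{l,Nk+1\}$, we get
$$2b+\rho B\subset2R_{k'}(\Phi_T)+\tfrac\rho2B.$$
Divide by $2$ and apply Lemma 1(a). $\square$

**Lemma 5.** *If $\Phi$ is finitely coercive (resp. finitely surjective) and $T$ is compact, then so is $\Phi_T$.*

**Proof.** For every $\eta>0$, the compactness of $T^\#$ gives finitely many $\psi_j\in X'$ with $\|Tx\|\le\eta\|x\|+\sum_j|\psi_j(x)|$. Taking $M\eta\le\varepsilon/2$ transfers (2) to $\Phi_T$.

If (8) holds, let $E_1$ be spanned by $E$ and a finite $\rho/2$-net of $T(lB)$. For some $l_1$,
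$$\rho B\subset R_l(\Phi_T)+l_1B_{E_1}+\tfrac\rho2B.$$
By Lemma 1(a), $0\in\operatorname{int}(U(\Phi_T)+E_1)$. $\square$

We write $\mathcal K(X,Y)$ for the space of compact operators.

**Proposition 6.** *Suppose that either $(X,Y)$ is admissible and $\mathcal I=L(X,Y)$, or $\Phi$ is semi-Fredholm and $\mathcal I=\mathcal K(X,Y)$.*

(a) *If $\Phi(0,0)\le0$, then for all $b\in Y$ and $x'\in X'$ the set*
$$\mathcal O(b,x')=\{T\in\mathcal I:\ b\in\operatorname{int}U(\Phi_T)\ \text{ or }\ x'\in\operatorname{int}V(\Phi_T)\}$$
*is open and dense in $\mathcal I$.*

(b) *If $X'$ and $Y$ are separable, then $U(\Phi_T)=Y$ or $V(\Phi_T)=X'$ for generic $T\in\mathcal I$.*

**Proof.** (a) Openness follows from Lemma 1(d). Given $T\in\mathcal I$, apply Lemma 3 to $\Phi_T$ if it is finitely coercive, and Lemma 4 otherwise. When $\mathcal I=\mathcal K(X,Y)$, Lemma 5 ensures that Lemma 4(b) is applicable.

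(b) We may assume $\Phi(0,0)\le0$. Take dense sequences $(b_j)$ in $Y$ and $(x_k')$ in $X'$, and let $T\in\bigcap_{j,k}\mathcal O(b_j,x_k')$. Either every $b_j$ lies in $\operatorname{int}U(\Phi_T)$, or every $x_k'$ lies in $\operatorname{int}V(\Phi_T)$. A dense open convex set is the whole space. $\square$

## 4 Generic closedness

**Theorem 7 (Generic alternative).** *Let $X,Y$ be separable Hilbert spaces or, more generally, let $(X,Y)$ be admissible with $X$ reflexive. Let $f,C,D$ be as in Section 1. Then a generic $A\in L(X,Y)$ satisfies*
$$A(C\cap\operatorname{dom}f)-D=Y\qquad\text{or}\qquad\operatorname{dom}(f+\delta_C)^*+A^\#(\beta(D))=X'.\tag{9}$$
*Every $A$ satisfying (9) has the following properties.*

(i) *Either $K(A,b)$ is $w^*$-closed for all $b\in Y$, or $\mathcal F(A,x')$ is closed for all $x'\in X'$.*

(ii) *For all $b\in Y$ and all $x'\in X'$,*
$$\inf_{x\in C,\ Ax\in b+D}\{f(x)-\langle x',x\rangle\}=\sup_{\lambda\in\beta(D)}\{-h^*(x'-A^\#\lambda)-\sigma_D(\lambda)-\langle\lambda,b\rangle\}.$$

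(iii) *For all $b$ outside a meagre set, the stable Farkas lemma holds at $(A,b)$. For all $x'$ outside a meagre set, $\mathcal F(A,x')$ is closed.*

**Proof.** Proposition 6(b), applied to $\Phi=F$, gives (9). Assertion (i) follows from Lemma 2.

The two sides in (ii) are $v_{x'}(b)$ and $v_{x'}^{**}(b)$. They agree by Lemma 2(a) if $U(A)=Y$. They agree by Lemma 2(b) and the Fenchel–Moreau theorem if $V(A)=X'$.

For (iii), by Lemma 1(c) and Lemma 2 it remains to consider $b\notin U(A)$ and $x'\notin V(A)$. If $b\notin U(A)$, both sides in (ii) equal $+\infty$ for every $x'$, so $(\mathcal B)$ holds for all $(x',r)$. If $x'\notin V(A)$, both sides equal $-\infty$ for every $b$, so $\mathcal F(A,x')=Y\times\mathbb R$. $\square$

For linear consequences of the system, the good set of data contains a dense open set.

**Corollary 8 (Generic Farkas lemma for sets).** *Let $X,Y$ be as in Theorem 7 and let $f=0$. The stable Farkas lemma holds on a dense open set of pairs $(A,b)$. For each such pair, either $b\in\operatorname{int}(A(C)-D)$, or there is $\lambda\in\beta(D)$ with*
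$$\inf_{x\in C}\langle\lambda,Ax-b\rangle>\sigma_D(\lambda).$$

**Proof.** Consider the pairs with $b\in\operatorname{int}U(A)$, together with those for which $V(A)=X'$ and $b\notin U(A)$. By the proof of Theorem 7(iii), they form a dense set on which the stable Farkas lemma holds. For pairs of the second kind, $(\mathcal B)$ with $(x',r)=(0,1)$ provides $\lambda$.

Pairs of the first kind form an open set. Let $(A,b)$ be of the second kind. Since $f=0$, the sets $V(\cdot)$ are cones, so the condition $V(\cdot)=X'$ is open by Lemma 1(d). Suppose that $(A_n,b_n)\to(A,b)$ have feasible points $x_n$. By (1), the sequence $(x_n)$ is bounded. A weak cluster point is then feasible for $(A,b)$, a contradiction. $\square$

**Corollary 9 (Generic Farkas lemma for cones).** *Let $(X,Y)$ be admissible, and let $P\subset X$ and $Q\subset Y$ be closed convex cones. On a dense open set of operators,*
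$$A(P)-Q=Y\qquad\text{or}\qquad P^++A^\#(Q^+)=X'.$$
*For these operators, $a'\in X'$ is nonnegative on $P\cap A^{-1}(Q)$ if and only if $a'\in P^++A^\#(Q^+)$.*

**Proof.** Apply Proposition 6(a) with $f=0$, $C=P$, $D=Q$ and $(b,x')=(0,0)$. A cone that has $0$ in its interior is the whole space. The last assertion follows from Lemma 2(a) in the first case and is trivial in the second. $\square$

The next two examples show that Theorem 7 is sharp in two respects.

**Example 10 (The alternative need not hold on an open set).** Let $X=\ell_2$, $Y=\mathbb R$, $f=0$, $D=\{0\}$ and $C=\{x:|x_n|\le2^n\ \forall n\}$. For every finitely supported functional $A$, the set $U(A)$ is bounded and $V(A)=\beta(C)\ne X'$. Such functionals are dense.

**Example 11 (Separability is needed).** Let $X=\ell_2(I)$ with $I$ uncountable, and let $Y=\ell_2$, $C=X$, $D=\{0\}$ and $f=\|\cdot\|_1$. Take any operator $A$.

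If $U(A)=A(\ell_1(I))$ were all of $Y$, then $A^\#$ would embed $\ell_2$ isomorphically into $c_0(I)$, which is impossible. Also, $A^\#(Y')$ is supported in a countable set $J$, and $2e_i\notin V(A)$ for $i\notin J$. For $b\notin U(A)$ and $x'\notin V(A)$, the two sides in Theorem 7(ii) are $+\infty$ and $-\infty$. So every operator has a duality gap for some $(b,x')$.

## 5 Characterizations in Banach spaces

In this section $X$ and $Y$ are arbitrary Banach spaces. We first compare the dual criterion with the classical conditions, among systems that keep a given point feasible. After a translation, this means $b=0$, $0\in C$ and $0\in D$. Let $f=0$, and call $A$ *regular* if one of the following holds:

$(\mathcal R_1)\quad0\in\operatorname{int}(A(C)-D)$;

$(\mathcal R_2)\quad\exists M$ such that $\|x\|\le M\operatorname{dist}(Ax,D)$ for all $x\in C$.

The first is Robinson's condition. The second says that the feasible set is $\{0\}$, with a linear error bound. For cones, they are the two alternatives of Corollary 9.

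**Theorem 12 (Generic necessity of regularity).** *Let $f=0$, $0\in C$ and $0\in D$. Let $\mathcal M$ be $L(X,Y)$ or a coset $A_0+\mathcal K(X,Y)$. The regular operators form an open subset of $\mathcal M$ on which $K(A,0)$ is $w^*$-closed. The nonregular operators $A\in\mathcal M$ for which $K(A,0)$ is $w^*$-closed form a meagre subset of $\mathcal M$.*

**Proof.** The systems are feasible, so the closedness of $K(A,0)$ is equivalent to the stable Farkas lemma.

*Sufficiency.* Both conditions are open, and Lemma 2(a) covers $(\mathcal R_1)$. Under $(\mathcal R_2)$ we have $v_{x'}(0)=0$ and $v_{x'}(y)\ge-M\|x'\|\|y\|$. So $v_{x'}$ has a continuous linear minorant, as required.

*Generic necessity.* Let $\mathcal N$ be the complement in $\mathcal M$ of the closure of the regular operators. The boundary of an open set is nowhere dense, so it suffices to show that the stable Farkas lemma fails generically in $\mathcal N$. Put $S_A=C\cap A^{-1}(D)$.

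We claim the following. *Given a nonempty open set $\mathcal W\subset\mathcal N$, a functional $\varphi\in X'$ and $k\ge1$, there is a nonempty open set $\mathcal W'\subset\mathcal W$ such that $\varphi\le1/k$ on $S_{A'}\cap B$ for all $A'\in\mathcal W'$.*

Take $A\in\mathcal W$ and $\delta>0$ such that $A+\delta\varphi\otimes v\in\mathcal W$ whenever $\|v\|\le2$. Put $\eta=\delta/(2k)$. Since $(\mathcal R_1)$ fails, Robinson's lemma shows that $0$ is not interior to the closure of $R=A(C\cap B)-D$. By separation, there is $\lambda\in Y'$ of norm one with $\lambda\ge-\eta$ on $R$. Choose $v$ with $\|v\|\le2$ and $\langle\lambda,v\rangle=1$.

Let $\mathcal W'$ consist of the $A'\in\mathcal W$ with $\|A'-A-\delta\varphi\otimes v\|<\eta$. For $A'\in\mathcal W'$ and $x\in S_{A'}\cap B$, we have $Ax-A'x\in R$. Hence
$$-\eta\le\langle\lambda,Ax-A'x\rangle\le-\delta\varphi(x)+\eta,$$
which proves the claim.

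Now play the Banach–Mazur game in $\mathcal N$. Two players alternately choose decreasing nonempty open sets. If the second player can force the intersection to lie in a given set, then that set is residual [10, Theorem 8.33].

At move $k$, the second player picks an operator $A$ in the current open set. As $(\mathcal R_2)$ fails, there are $x_k\in C$ and a norm-one $\varphi_k\in X'$ with
$$\varphi_k(x_k)>k\operatorname{dist}(Ax_k,D).\tag{10}$$
The player shrinks the open set so that (10) holds throughout it. Then, applying the claim $2k$ times, the player shrinks it further so that all its members $A'$ satisfy $|\varphi_j|\le1/k$ on $S_{A'}\cap B$ for $j\le k$.

Let $A$ lie in all the chosen sets. The set $S_A$ is convex and contains $0$, so every element of $Z=\overline{\operatorname{span}}\{\varphi_k:k\ge1\}$ vanishes on it. Suppose that the stable Farkas lemma holds at $(A,0)$. Then each $\varphi\in Z$ has a multiplier $\lambda$ with
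$$\varphi(x)\le\langle\lambda,Ax\rangle-\sigma_D(\lambda)\le\|\lambda\|\operatorname{dist}(Ax,D)\quad\forall x\in C.$$
Thus the Banach space $Z$ is the increasing union of the closed convex sets
$$Z_n=\{\varphi\in Z:\varphi(x)\le n\operatorname{dist}(Ax,D)\ \ \forall x\in C\}.$$
As in Lemma 1(b), one of them is a neighbourhood of $0$ in $Z$. This contradicts (10) for large $k$. $\square$

**Example 13 (The spaces matter).** Let $X=\ell_p$ and $Y=\ell_q$, with $1<p<\infty$, $1\le q<\infty$ and $p\ne q$. No operator from $X$ to $Y$ is surjective or bounded below [15]. So, for $C=X$ and $D=\{0\}$, no operator is regular.

The same happens for $X=Y=L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. Take for $C$ a subspace isomorphic to $\ell_2$, and for $D$ the kernel of a surjection onto $\ell_p$. A regular operator would induce an operator $\ell_2\to\ell_p$ that is surjective or bounded below.

In both cases, by Theorem 12, the Farkas lemma holds only on a meagre set of operators. We do not know a description of all pairs $(X,Y)$ for which Corollary 9 holds.

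For compact perturbations of a given operator there is an exact answer.

**Theorem 14 (Fredholm alternative).** *Let $A\in L(X,Y)$.*

(a) *Let $f=0$ and let $C,D$ be cones. If $F_A$ is semi-Fredholm, the stable Farkas lemma holds at $(A+T,0)$ for all $T$ in a dense open subset of $\mathcal K(X,Y)$. Otherwise it holds only for $T$ in a meagre subset.*

(b) *Let $X$ be reflexive, let $X,Y$ be separable, and let $f,C,D$ be as in Section 1. The following statements are equivalent:*

1. *$F_A$ is semi-Fredholm;*
2. *for generic compact $T$, the operator $A+T$ satisfies (9), and hence (i)–(iii) of Theorem 7;*
3. *for some compact $T$, the operator $A+T$ satisfies (ii) of Theorem 7.*

**Proof.** (a) If $F_A$ is semi-Fredholm, Proposition 6(a) with $(b,x')=(0,0)$ shows that the regular operators are open and dense in $A+\mathcal K(X,Y)$. Otherwise, by Lemma 5, this coset contains no regular operator. Apply Theorem 12 in both cases.

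(b) $[1\Rightarrow2]$ This is Proposition 6(b), since the proof of (i)–(iii) used only (9) and reflexivity.

$[2\Rightarrow3]$ This is clear.

$[3\Rightarrow1]$ If (9) failed for $A+T$, any $b\notin U(A+T)$ and $x'\notin V(A+T)$ would give a duality gap. So (9) holds, and $F_{A+T}$ is semi-Fredholm. By Lemma 5, so is $F_A$. $\square$

## 6 Characterization of persistent closedness

Let $f=0$, so that $K(A,b)$ is a convex cone. We now ask when it is closed for all data in an open set. We need a fact that goes back to Mirkil [22] and Klee [12], and we include a short proof.

**Lemma 15.** *Let $P$ be a finite-dimensional closed convex cone such that $P+\mathbb Rw$ is closed for every $w\in P$. Then $P$ is polyhedral.*

**Proof.** We use induction on the dimension, and we may assume that $P$ contains no line. For $w,p\in P$ we have $P+\mathbb Rw+\mathbb Rp=P+\mathbb R(w+p)$, so $P+\mathbb Rw$ inherits the hypothesis. For $w\ne0$, factoring out $\mathbb Rw$ shows by induction that $P+\mathbb Rw=\mathbb R_+(P-w)$ is finitely generated. Hence $P-w$ is a neighbourhood of $0$ in this cone.

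Suppose that distinct unit generators $w_n$ of extreme rays converge to $w$. Then $2w_n-w\in P$ for large $n$, and $w_n$ is the midpoint of $w$ and $2w_n-w$. Extremality forces $w_n=w$, a contradiction. So $P$ has finitely many extreme rays. $\square$

**Theorem 16 (Persistent closedness).** *Let $f=0$ and let $\Omega\subset L(X,Y)\times Y$ be open. Consider the statements*

(i) *$K(A,b)$ is $w^*$-closed for all $(A,b)\in\Omega$;*

(ii) *for each $(A,b)\in\Omega$, either $b\in\operatorname{int}(A(C)-D)$, or every section of $K(A,b)$ by a finite-dimensional subspace is polyhedral.*

*Then* (i) $\Rightarrow$ (ii). *If $\dim X<\infty$, then* (i) $\Leftrightarrow$ (ii).

Thus, for finitely many variables, closedness on an open set of data has only two sources: Robinson's condition and a finitely generated dual cone, which is the case covered by Farkas' original lemma.

**Proof.** If $\dim X<\infty$, the implication (ii) $\Rightarrow$ (i) follows from Lemma 2(a) and the closedness of polyhedral cones.

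Assume (i), and let $(A,b)\in\Omega$ with $b\notin\operatorname{int}U(A)$. Translating $D$, we may take $b=0$. Put $U=U(A)$ and $K=K(A,0)$, and let $\operatorname{rec}$ denote the recession cone. There is $v\in Y$ with
$$-tv\notin U\cup\big(A(\operatorname{rec}C)-\operatorname{rec}D\big)\quad\forall t>0.\tag{11}$$
To see this, note that $U+A(\operatorname{rec}C)-\operatorname{rec}D\subset U$. If $0\in U$, the existence of $v$ follows because $0$ is not in the algebraic interior of $U$, by Lemma 1(b). If $0\notin U$, any $v\in U$ works.

Fix $w=(u,\alpha)\in K$, say $w\in\operatorname{epi}\sigma_C+(A^\#\lambda_0,\sigma_D(\lambda_0))$. Scale $v$ down so that $\langle\lambda_0,v\rangle<1$ and
$$(A',b'):=(A-u\otimes v,\,-\alpha v)\in\Omega.$$
The cone
$$K':=K(A',b')=\operatorname{epi}\sigma_C+\{(A^\#\lambda,\sigma_D(\lambda))-\langle\lambda,v\rangle w:\lambda\in\beta(D)\}$$
is $w^*$-closed and satisfies $K'+\mathbb Rw=K+\mathbb Rw$. Taking $\lambda=\lambda_0$ shows that $w\in K'$.

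We claim that $-w\in K'$ as well. Otherwise there is $(x,t)\in X\times\mathbb R$ such that
$$\langle x',x\rangle\le ts\quad\forall(x',s)\in K',\qquad\gamma:=t\alpha-\langle u,x\rangle>0.$$
Since $(0,1)\in K'$, we have $t\ge0$.

- If $t>0$, we may take $t=1$. Then $x\in C$ and $A'x-b'=Ax+\gamma v\in D$. Hence $-\gamma v\in U$.
- If $t=0$, then $x\in\operatorname{rec}C$ and $A'x=Ax+\gamma v\in\operatorname{rec}D$. Hence $-\gamma v\in A(\operatorname{rec}C)-\operatorname{rec}D$.

Both cases contradict (11), and the claim follows.

Therefore $K+\mathbb Rw=K'$ is $w^*$-closed for every $w\in K$. If $Z$ is a finite-dimensional subspace and $w\in K\cap Z$, then $(K\cap Z)+\mathbb Rw=(K+\mathbb Rw)\cap Z$ is closed. Lemma 15 gives (ii). $\square$

## 7 Applications

In this section $X$ and $Y$ are separable Hilbert spaces.

### 7.1 Convex minimization problems

**Proposition 17 (Fenchel–Rockafellar duality for a generic operator).** *Let $f\in\Gamma(X)$ and $g\in\Gamma(Y)$. For generic $A\in L(X,Y)$, the equality*
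$$\inf_{x\in X}\{f(x)+g(Ax-b)-\langle x',x\rangle\}=\sup_{\lambda\in Y'}\{-f^*(x'-A^\#\lambda)-g^*(\lambda)-\langle\lambda,b\rangle\}$$
*holds for all $(b,x')\in Y\times X'$. Moreover, either the supremum is attained for all $(b,x')$, or the infimum is attained for all $(b,x')$.*

**Proof.** Apply Proposition 6(b) and Lemma 2 to $\Phi(x,y)=f(x)+g(-y)$. $\square$

For a pair of dual conic linear programs with arbitrary closed convex cones, Corollary 9 and Lemma 2 give the same conclusion on a dense open set of operators.

### 7.2 Linear images and linear infinite systems

The theorems of [1] and [6] have the following Hilbert space form.

**Proposition 18.** *Let $C\subset X$ be a nonempty closed convex set. Then $A(C)$ is closed for generic $A\in L(X,Y)$. If $C$ is a cone, this holds on a dense open set of operators.*

**Proof.** Take $f=0$ and $D=\{0\}$ in Theorem 7, or $P=C$ and $Q=\{0\}$ in Corollary 9. Either $A(C)=Y$, or $\mathcal F(A,0)=A(C)\times\mathbb R_+$ is closed by Lemma 2(b). $\square$

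Finally, take $Y=\ell_2$ and identify an operator with a Bessel sequence $(a_t')_{t\in\mathbb N}$ in $X'$. Given bounds $\alpha_t\le\beta_t$, let
$$D=\{y\in\ell_2:\alpha_t\le y_t\le\beta_t\ \ \forall t\},$$
and assume that $D\neq\emptyset$. Corollary 8, with $C=X$, gives a dense open set of pairs $((a_t'),b)$ with the following property. An inequality $\langle x',x\rangle\le\gamma$ is a consequence of the two-sided system
$$\alpha_t\le\langle a_t',x\rangle-b_t\le\beta_t,\qquad t\in\mathbb N,$$
if and only if there is $\lambda\in\ell_2$ with
$$x'=\sum_t\lambda_ta_t'\qquad\text{and}\qquad\sigma_D(\lambda)+\sum_t\lambda_tb_t\le\gamma.$$
The box $D$ may have empty interior. In contrast with [5, Section 4], the multipliers here are square summable rather than finitely supported.
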